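# Minimax-Optimal Capacity Allocation with Censored Demand Data for Any Number and Any Order of Fare Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager allocates a capacity $C$ among $N$ fare classes in each of $T$ selling seasons. She does not know the demand distributions and observes only sales. For fares that increase over the season, Huh and Rusmevichientong (2006) obtained cumulative regret of order $\sqrt T$, with a constant exponential in $N$. Later work made the constant polynomial. We give a simple deterministic algorithm with regret at most $8\bar fC\sqrt T$, where $\bar f$ is the highest fare. This bound holds for all $N$, all $T$ and arbitrary independent demands, and it is optimal up to an absolute constant. We then allow the fares to come in any order. A second algorithm attains regret $O(\bar fC(\sqrt T+N^5\log^2 2N))$, so the number of classes enters only through a term that does not grow with $T$.

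## 1 Introduction

An airline selling a flight must decide how many seats to withhold from early customers in the hope of selling them later at a better fare. When fare classes arrive one after another with known, independent demand distributions, the optimal policy is a vector of protection levels. See Brumelle and McGill (1993) for *monotonic* fares, which increase over the season, and Robinson (1995) for fares in arbitrary order. When the distributions are unknown, the levels must be learned from sales, which the levels themselves censor.

Van Ryzin and McGill (2000) and Kunnumkal and Topaloglu (2009) give convergent stochastic approximation methods for this problem. Huh and Rusmevichientong (2006, 2014) prove a regret bound of order $\sqrt T$ for monotonic fares and demand densities bounded by a constant $M$. Their analysis passes a gradient bias from each class to the next, which makes the bound exponential in $N$. The 2006 paper leaves non-monotonic fares for future work. Agarwal et al. (2024) obtain a bound linear in $N$ for integer demands. To our knowledge, this is the best previous dependence on $N$ with censored data. Table 1 compares these bounds with ours.

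**Table 1.** Cumulative regret over $T$ seasons.

| Result | Setting | Regret |
|---|---|---|
| Huh and Rusmevichientong (2006) | fixed monotonic fares, densities at most $M$ | $O((2+MC)^{N-2}C\sqrt T)$ |
| Agarwal et al. (2024) | integer demands | $O(\bar fNC^{5/2}\sqrt{T\log(CT)})$ |
| Theorem 1 | monotonic fares, any distributions | at most $8\bar fC\sqrt T$ |
| Theorem 2 | any fares, any distributions | $O(\bar fC(\sqrt T+N^5\log^2 2N))$ |
| Theorem 3 | any algorithm, worst case | at least $\bar fC\sqrt T/48$ |

Dependence on the number of stages has also been studied when each inspected variable is observed without censoring. Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) obtain regret $\tilde O(\sqrt{NT})$ for strongly monotone problems. For the single-item prophet problem, Jin et al. (2024) prove a sample complexity independent of $N$, and Wang (2026) proves regret $O(\sqrt T\log^2(NT))$.

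Our first contribution is the exact order of the minimax regret for monotonic fares. The algorithm keeps a bid price for each unit of capacity, equal to a running average of that unit's marginal revenue plus a bonus. We show that an underpriced unit earns at least its bid price in expectation, however wrong the other prices are. This replaces the recursion over classes.

The marginal revenues we use are the sample-path derivatives of Huh and Rusmevichientong (2006), and our Lemma 6 is related to their observation that the gradient bias has a fixed sign. Averaging slopes and then restoring monotonicity is the scheme of Powell et al. (2004). Avoiding a logarithm through a horizon-dependent bonus follows Audibert and Bubeck (2009).

Our second contribution is the same rate, up to an additive term, for arbitrary fares. We reduce the problem to learning how long each unit of capacity should remain unsold, with total noise variance at most one per unit. We then combine four known tools:

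- a reference value function (Zhang et al. 2020);
- confidence sets with upper occupancy bounds (Jin et al. 2020);
- the square-root regularizer (Audibert and Bubeck 2009; Zimmert and Seldin 2021);
- chaining under one-sided feedback (Cesa-Bianchi et al. 2017).

Section 2 states the model and the results, and Section 3 collects facts about marginal values. Sections 4 and 5 present and analyze the two algorithms. Section 6 concludes.

## 2 Problem Formulation and the Main Results

In each season, classes arrive in the order $N,N-1,\dots,1$. Class $j$ has a known fare $f_j>0$ and a nonnegative demand $D_j$. Let $\bar f=\max_jf_j$. Demands are independent across classes and seasons, and their distributions do not change between seasons. We make no other distributional assumption.

Before a season begins, the manager chooses protection levels $y=(y_{N-1},\dots,y_1)\in[0,C]^{N-1}$, with $y_0=0$. Let $x_j$ be the capacity remaining when class $j$ arrives, so $x_N=C$. Class $j$ is offered $o_j=(x_j-y_{j-1})^+$ units and buys $u_j=\min\{D_j,o_j\}$. Thus

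$$x_{j-1}=x_j-u_j=\min\{x_j,\max\{x_j-D_j,\,y_{j-1}\}\}.\tag{1}$$

The manager observes only the sales $u_j$. Let $R(y)=E\sum_jf_ju_j$ and $R^*=\max_yR(y)$. An *adaptive algorithm* chooses the levels $y^t$ for season $t$ from earlier sales and levels. Its regret is

$$\mathrm{Reg}(T)=TR^*-E\sum_{t=1}^TR(y^t).$$

The average regret of Huh and Rusmevichientong (2006) is $\mathrm{Reg}(T)/T$.

**Theorem 1.** *Suppose $f_N\le\dots\le f_1$. For every $N$ and $T$, the deterministic algorithm of Section 4 uses nested levels $y^t_{N-1}\ge\dots\ge y^t_1$ and satisfies*

$$\mathrm{Reg}(T)\le 8\bar fC\sqrt T.$$

**Theorem 2.** *There is an absolute constant $K$ such that, for every $N$, every $T$ and arbitrary fares, the randomized algorithm of Section 5 satisfies*

$$\mathrm{Reg}(T)\le K\bar fC\left(\sqrt T+N^5\log^2 2N\right).$$

Both algorithms take $T$ as an input. Restarting the first with horizons $1,2,4,\dots$ gives $28\bar fC\sqrt T$ for all $T$ simultaneously, since the regret of each season is nonnegative and $8/(1-2^{-1/2})<28$.

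The matching lower bound is the usual newsvendor argument (see Besbes and Muharremoglu 2013). We include it in Appendix F for completeness.

**Theorem 3.** *Let $N=2$ and $f_2=f_1/2$. For every $T$ and every adaptive algorithm, there are demands with continuous densities bounded by $4/C$ for which $\mathrm{Reg}(T)\ge\bar fC\sqrt T/48$.*

Adding classes with zero demand extends this regret lower bound to every $N\ge2$.

From now on, we rescale so that $C=\bar f=1$. In Sections 3–5 we replace $D_j$ by $\min\{D_j,1\}$, which changes no sales. Integrals without limits are over $(0,1]$. We often use the fact that (1) is nondecreasing in $x_j$, nonincreasing in $D_j$, and 1-Lipschitz in each.

## 3 Marginal Values: Preliminaries

A *price curve* is a left-continuous nonincreasing function $p:(0,1]\to[0,1]$, extended by $p(w)=1$ for $w\le0$. For $d\ge0$, define

$$\gamma^p_j(w,d)=(f_j-p(w))^+-(f_j-p(w-d))^+.$$

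This quantity lies in $[0,1]$, is nondecreasing in $d$, and satisfies

$$p(w)+\gamma_j^p(w,d)=\max\{p(w),\min\{f_j,p(w-d)\}\}.$$

Define the *marginal values* on $(0,1]$ by $m_0=0$ and

$$m_j(w)=E\max\{m_{j-1}(w),\min\{f_j,m_{j-1}(w-D_j)\}\}.\tag{2}$$

By induction, each $m_j$ is a price curve. We call $y$ *greedy* if, for every $j$, we have $m_{j-1}\ge f_j$ on $(0,y_{j-1}]$ and $m_{j-1}\le f_j$ on $(y_{j-1},1]$.

A *model* $G$ is a list of tail functions $G_j(v)=P(D_j>v)$. We write $m_j^G$ for its marginal values and $F$ for the true model. The next lemma restates the classical dynamic program in the form we need.

**Lemma 4.**

*(i) For a price curve $p$ and $(x-d)^+\le x'\le x\le1$,*

$$f_j(x-x')+\int_0^{x'}p\;\le\;\int_0^x\left[p(w)+\gamma^p_j(w,d)\right]dw-\int_{x'}^x(p-f_j)^+.$$

*Equality holds if $x'$ results from (1) with $x_j=x$ and $D_j=d$, and $p\ge f_j$ on $(0,y_{j-1}]$.*

*(ii) The optimal expected revenue from classes $j,\dots,1$ with capacity $x$ is $\int_0^xm_j$. Every greedy $y$ attains it. In particular, $R^*=\int m_N$.*

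*(iii) If $0\le G'_j-G_j\le\kappa$ for all $j$, then $0\le m_j^{G'}-m_j^G\le j\kappa$ and $0\le E_{G'}\gamma_j^p(w,D_j)-E_G\gamma_j^p(w,D_j)\le\kappa$.*

*Proof.* We have $\int_0^x\gamma_j^p(w,d)\,dw=\int_{x-d}^x(f_j-p)^+$. The right side of (i) therefore exceeds the left by $\int_{x-d}^{x'}(f_j-p)^+$. Under (1), either $x'=x-d$ or $x'\le y_{j-1}$, which gives the equality case.

Part (ii) follows by induction from (i) with $p=m_{j-1}$. For a greedy $y$, equality holds and the last integral vanishes.

For (iii), let $\phi$ be nondecreasing with values in $[0,1]$. The formula $E\phi(D_j)=\int_0^1P(\phi(D_j)>s)\,ds$ gives $0\le E_{G'}\phi-E_G\phi\le\kappa$. This proves the claim about $\gamma$. The claim about $m_j$ follows by induction, since (2) is monotone and 1-Lipschitz in $m_{j-1}$ under the supremum norm. ∎

## 4 An Averaged Bid Price Algorithm for Monotonic Fares

Throughout this section, $f_N\le\dots\le f_1=1$.

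### 4.1 Description of the Algorithm

Fix the levels and demands of one season. Let $\rho(x)$ be the revenue that the season would produce from an initial capacity $x\le1$. Its left derivative $r(w)$ is the *marginal revenue* of unit $w$, and the actual revenue is $\int r$.

For a left-continuous step function $h$ on $(0,1]$, define $\Pi h$ by pooling adjacent violators. Whenever a piece has a smaller value than its right neighbor, merge the two and assign them their length-weighted average. The result is a nonincreasing step function.

**Averaged Bid Price Algorithm.** Set $\theta_1\equiv1$ and $\delta_t=T^{1/4}t^{-3/4}$. In season $t=1,\dots,T$:

1. For $j\ge2$, use the level $y^t_{j-1}=\sup\{w\in(0,1]:\theta_t(w)>f_j\}$, with $\sup\emptyset=0$.
2. Compute the season's marginal revenue $r_t$ from the sales.
3. Set $\theta_{t+1}=\Pi\left[\theta_t+(r_t-\theta_t+\delta_t)/t\right]$.

The levels are nested because the fares are monotonic.

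### 4.2 Observability

Lowering the initial capacity lowers every $x_j$, so each offer $o_j$ becomes some $o'_j\le o_j$. The resulting sale is $\min\{D_j,o_j'\}=\min\{u_j,o_j'\}$. Hence the sales determine $\rho$, and Step 2 can be carried out.

Differentiating the revenue from classes $j,\dots,1$ gives $r=r^{(N)}$, where $r^{(0)}=0$ and

$$r^{(j)}(w)=\begin{cases}r^{(j-1)}(w),&w\le y_{j-1},\\ f_j,&y_{j-1}<w\le y_{j-1}+D_j,\\ r^{(j-1)}(w-D_j),&w>y_{j-1}+D_j.\end{cases}\tag{3}$$

Thus $r$ takes values in $[0,1]$ and has at most $2N+1$ pieces. It follows that $\theta_t$ has $O(Nt)$ pieces and that the algorithm needs polynomially many arithmetic operations. If the unscaled capacity and demands are integers, so are all the unscaled levels.

### 4.3 Analysis of the Algorithm and Proof of Theorem 1

We need a classical property of isotonic regression (see Robertson et al. 1988), proved in Appendix A.

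**Lemma 5.** *We have $\int\Pi h=\int h$. If $m$ is a price curve and $\phi:\mathbb R\to\mathbb R$ is convex, then $\int\phi(m-\Pi h)\le\int\phi(m-h)$.*

Let $\mu_t(w)$ be the expectation of $r_t(w)$ given the first $t-1$ seasons. The next lemma is the reason $N$ does not appear in Theorem 1.

**Lemma 6.** *If $\theta_t(w)\le m_N(w)$, then $\mu_t(w)\ge\theta_t(w)$.*

*Proof.* Condition on the past and write $y=y^t$. Considering separately the cases $m_{j-1}(w)\ge f_j$ and $m_{j-1}(w)<f_j$ in (2) gives

$$\min\{f_j,m_j(w)\}=E\min\{f_j,m_{j-1}(w-D_j)\}.\tag{4}$$

We claim that, for all $j\ge1$ and $v\in(y_{j-1},1]$,

$$E\,r^{(j)}(v)\ge\min\{f_j,m_j(v)\}.\tag{5}$$

By (4), it suffices to show that $E[r^{(j)}(v)\mid D_j]\ge\min\{f_j,m_{j-1}(v')\}$, where $v'=v-D_j$. If $v'\le y_{j-1}$, the left side is $f_j$. Otherwise it is $E\,r^{(j-1)}(v')$, by (3) and independence. For $j=1$, both sides are then zero. For $j\ge2$, nesting gives $v'>y_{j-2}$, so induction gives

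$$E\,r^{(j-1)}(v')\ge\min\{f_{j-1},m_{j-1}(v')\}\ge\min\{f_j,m_{j-1}(v')\}.$$

This proves (5).

Let $i$ be the largest index with $y_{i-1}<w$. By (3), $r_t(w)=r^{(i)}(w)$. Also $\theta_t(w)\le f_i$. This follows from Step 1 if $i\ge2$, and from $m_N\le1$ if $i=1$.

If $i<N$, then $w\le y_i$, so $f_{i+1}<\theta_t(w)\le m_N(w)$. Equation (2) implies $m_N(w)\le\max\{m_i(w),f_{i+1}\}$, and therefore $m_i(w)\ge m_N(w)$. The last inequality is trivial if $i=N$. By (5),

$$\mu_t(w)\ge\min\{f_i,m_N(w)\}\ge\theta_t(w).\qquad∎$$

We now compare the underpricing $Z_t=m_N-\theta_{t+1}$ with a scalar process that does not depend on the problem instance. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and set

$$W_0=0,\qquad W_t=\max\{W_{t-1},1/t\}+(\xi_t-\delta_t)/t.$$

**Lemma 7.** *For every $t\le T$ and every nondecreasing convex $\phi$, we have $E\int\phi(Z_t)\le E\phi(W_t)$.*

**Lemma 8.** *If $T>64$, then $EW_T\le4/\sqrt T$.*

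We first deduce the theorem and then prove Lemma 7. Lemma 8 is proved in Appendix B.

*Proof of Theorem 1.* If $T\le64$, then $\mathrm{Reg}(T)\le T\le8\sqrt T$. Suppose $T>64$. Since $\Pi$ preserves integrals, Step 3 gives

$$T\int\theta_{T+1}=\sum_{t=1}^T\int r_t+\sum_{t=1}^T\delta_t.$$

The first sum on the right is the total revenue, and the second is at most $4\sqrt T$. Lemma 4(ii), Lemma 7 with $\phi(z)=z$, and Lemma 8 give

$$\mathrm{Reg}(T)=T\,E\!\int Z_T+\sum_{t=1}^T\delta_t\le T\,EW_T+4\sqrt T\le8\sqrt T.\qquad∎$$

*Proof of Lemma 7.* We use induction on $t$, for all $\phi$ at once. The claim holds for $t=0$ because $Z_0\le0$. By Lemma 5,

$$\int\phi(Z_t)\le\int\phi\left(Z_{t-1}+\frac{\theta_t-\mu_t}{t}+\frac{\mu_t-r_t-\delta_t}{t}\right).\tag{6}$$

Fix $w$ and omit it from the notation. If $Z_{t-1}\ge0$, then $\theta_t\le\mu_t$ by Lemma 6. If $Z_{t-1}<0$, then

$$Z_{t-1}+\frac{\theta_t-\mu_t}t=\left(1-\frac1t\right)Z_{t-1}+\frac{m_N-\mu_t}t\le\frac1t.$$

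In both cases, the first two terms inside $\phi$ in (6) sum to at most $\max\{Z_{t-1},1/t\}$.

Given the past, $r_t$ lies in $[0,1]$ and has mean $\mu=\mu_t$. For every convex $\psi$,

$$E\psi(\mu-r_t)\le(1-\mu)\psi(\mu)+\mu\psi(\mu-1)\le E\psi(\xi_t).$$

The second inequality is Jensen's inequality on the events $\{\xi_t>2\mu-1\}$ and $\{\xi_t\le2\mu-1\}$. These have probabilities $1-\mu$ and $\mu$, and the conditional means of $\xi_t$ are $\mu$ and $\mu-1$.

The expectation of (6) is therefore at most $E\int\tilde\phi(Z_{t-1})$, where

$$\tilde\phi(z)=E\phi\left(\max\{z,1/t\}+(\xi_t-\delta_t)/t\right).$$

This function is nondecreasing and convex. By induction, $E\int\tilde\phi(Z_{t-1})\le E\tilde\phi(W_{t-1})=E\phi(W_t)$. ∎

## 5 An Algorithm for Fares in Arbitrary Order

The proof of Lemma 6 relies on nesting, so arbitrary fares require a different method. We first estimate the marginal values roughly from above. We then learn the remaining error online.

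### 5.1 Description of the Algorithm

Set

$$S=4N^2T,\quad L=\ln(2NST),\quad n=\lceil N^4L^2\rceil,\quad \kappa=2\sqrt{L/n},\quad \varepsilon=4N^4/T.$$

**Rounding.** We use only levels that are multiples of $1/S$. We simulate a system with the same levels in which each demand is rounded *up* to a multiple of $1/S$. By (1), each simulated offer is at most the real offer. The simulated sale is therefore the smaller of the simulated offer and the real sale rounded up, so it is observable.

For any $y$, the remaining capacities in the two systems differ by at most $N/S$. The revenues thus differ by at most $2N^2/S$, and the regrets by at most $4N^2T/S=1$.

We work in the rounded system from now on, and all models and levels are on this grid. Every integral over $w$ or $v$ below is then a finite sum.

**Initial phase.** For each class $j$, spend $n$ seasons closing all earlier classes and offering the whole capacity to class $j$. Number the remaining seasons, if any, $t=1,2,\dots$.

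**Confidence sets.** For $v\in[0,1)$, let $n_j^t(v)\ge n$ count the seasons before $t$, including the initial phase, in which $o_j>v$. Let $\hat F_j^t(v)$ be the fraction of these in which $u_j>v$. Define $\mathcal C_t$ as the set of models $G$ such that

$$|G_j(v)-\hat F^s_j(v)|\le\sqrt{L/n_j^s(v)}\qquad\text{for all }j,\ v\text{ and }1\le s\le t.$$

These sets decrease with $t$. If $\mathcal C_t$ is empty, the algorithm uses arbitrary levels. Otherwise, being compact and closed under pointwise maxima and minima, it has a largest element $F^+_t$ and a smallest element $F_t^-$. A pair $(y,G)$ is *admissible at $t$* if $G\in\mathcal C_t$ and $y$ is greedy for $G$.

**Reference prices.** Fix $p_j=m_j^{F_1^+}$, and put

$$g_j=p_j-p_{j-1},\qquad e_j(w,d)=g_j(w)-\gamma_j^{p_{j-1}}(w,d).$$

Then $g_j\ge0$, $\sum_jg_j\le1$ and $|e_j|\le1$.

**Blocks of classes.** For each $w$, give class $k$ the position

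$$s_k=\frac12\sum_{j=k}^{N-1}\left(g_j(w)+\frac1N\right)\in[0,1).$$

At depth $h=0,\dots,\lceil\log_22N\rceil$, partition the classes into *blocks* according to $\lfloor2^hs_k\rfloor$. Each block consists of consecutive classes, and depth $h$ has at most $\min\{2^h,N\}$ blocks. The deepest blocks are singletons. Blocks at different depths are regarded as distinct, and sums over blocks exclude depth $0$.

Let $k(b)$ be the largest index in block $b$. If $b$ has depth $h\ge1$ and lies in the block $b'$ of depth $h-1$, set $J(b)=\{j:k(b)\le j<k(b')\}$. Then

$$\sum_{j\in J(b)}g_j(w)\le2\left(s_{k(b)}-s_{k(b')}\right)\le2^{2-h}.\tag{7}$$

For each class $k$, the sets $J(b)$ with $b\ni k$ partition $\{k,\dots,N-1\}$.

**Decision vectors.** Define

$$\tau(w)=\min\{j\ge1:x_j\ge w\},\qquad \Lambda_j=\int_{x_{j-1}}^{x_j}(p_{j-1}-f_j)^+.$$

Associate with a pair $(y,G)$ the vector $z$ with coordinates

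$$z_0=E_{y,G}\sum_j\Lambda_j,\qquad z(w,b)=P_{y,G}(\tau(w)\in b).$$

Let $\mathcal K_t$ be the convex hull of the vectors of pairs admissible at $t$. It is compact, because there are finitely many $y$ and both $m^G_j$ and $z$ are continuous in $G$.

Write $\langle z,a\rangle=\int\sum_bz(w,b)a(w,b)\,dw$. For a block of depth $h$, let $\eta_b=2^{3h/4}/(4\sqrt T)$. Define

$$\Psi(z)=-\int\sum_b\frac2{\eta_b}\sqrt{z(w,b)+\varepsilon}\;dw.$$

**Algorithm.** In each season $t$ after the initial phase:

1. Let $z^t$ minimize $\Phi_t(z)=tz_0+\sum_{s<t}\langle z,\hat\ell^s\rangle+\Psi(z)$ over $\mathcal K_t$.
2. Express $z^t$ as the mean vector of a finite mixture $\nu_t$ of admissible pairs. Draw $(y,G)$ from $\nu_t$ and use $y$.
3. Let $Q_j^t(w)=E_{\nu_t}P_{y,F_t^-}(x_j\ge w)$. From the season's capacities and sales, compute

$$\hat\ell^t(w,b)=\sum_{j\in J(b)}\frac{\mathbf 1[x_j\ge w]\;e_j(w,u_j)}{Q_j^t(w)+\varepsilon}.$$

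### 5.2 Observability and a Decomposition of the Revenue

Let $(y,G)$ be admissible. Lemma 4(iii) gives $0\le p_j-m_j^G\le N\kappa$. In particular,

$$p_{j-1}\ge f_j\text{ on }(0,y_{j-1}],\qquad p_{j-1}\le f_j+N\kappa\text{ on }(y_{j-1},1].\tag{8}$$

Suppose $w\le x_j$ and $u_j<D_j$. Then $w-u_j\le y_{j-1}$, so $(f_j-p_{j-1}(w-d))^+=0$ for both $d=u_j$ and $d=D_j$. Hence censoring does not affect Step 3:

$$e_j(w,u_j)=e_j(w,D_j)\quad\text{whenever }w\le x_j.\tag{9}$$

For $G\in\mathcal C_1$, let $\ell_j^G(w)=E_Ge_j(w,D_j)$. Since $g_j(w)=E_{F_1^+}\gamma_j^{p_{j-1}}(w,D_j)$, Lemma 4(iii) gives

$$0\le\ell_j^G(w)\le\min\{\kappa,g_j(w)\}.\tag{10}$$

By (8), equality holds in Lemma 4(i) with $p=p_{j-1}$. Summing over $j\le k$ gives, for every starting capacity $x_k$ and all demands,

$$\sum_{j\le k}f_ju_j=\int_0^{x_k}p_k-\sum_{j\le k}\left[\int_0^{x_j}e_j(w,D_j)\,dw+\Lambda_j\right].\tag{11}$$

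Suppose $F\in\mathcal C_1$. Write $\ell_j=\ell_j^F$ and $\ell(w,b)=\sum_{j\in J(b)}\ell_j(w)$. For any model $G'$, define

$$c(y,G')=E_{y,G'}\sum_j\left[\int_0^{x_j}\ell_j+\Lambda_j\right].$$

Since $D_j$ is independent of $x_j$, (11) gives the first identity below. The partition property of the sets $J(b)$ gives the second, in which $z$ is the vector of $(y,G)$:

$$R(y)=\int p_N-c(y,F),\qquad c(y,G)=\int\ell_N+z_0+\langle z,\ell\rangle.\tag{12}$$

### 5.3 Analysis of the Algorithm and Proof of Theorem 2

Each offer is determined before the corresponding demand is drawn. For fixed $j$ and $v$, the successive observations in $\hat F_j^t(v)$ are thus independent Bernoulli variables with mean $F_j(v)$. Apply Hoeffding's inequality and a union bound over classes, grid cells and sample sizes. The probability that $F$ lies outside some $\mathcal C_t$ is at most $2NSTe^{-2L}\le1/T$.

Let $\sigma$ be the number of seasons $t$ with $F\in\mathcal C_t$. The event $\{t\le\sigma\}$ is determined before season $t$. Let $y^*$ be greedy for $F$, and let $z^*$ be the vector of $(y^*,F)$. Then $z^*\in\mathcal K_t$ for $t\le\sigma$.

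Write $E_t$ for expectation given the history before season $t$, and define

$$\omega_t=E_t\sum_j\int_0^{o_j}2\sqrt{L/n_j^t(v)}\,dv.$$

The count $n_j^t(v)$ increases each time $(j,v)$ contributes to this integral. Since $\sum_{k\le T}k^{-1/2}\le2\sqrt T$,

$$E\sum_t\omega_t\le4N\sqrt{LT}.\tag{13}$$

The following three lemmas are proved in Appendices C–E. The first bounds the effect of using a wrong model. The second controls the estimator, and the third bounds the regret in the estimated problem.

**Lemma 9.** *For $t\le\sigma$, let $q_j^t(w)=E_{\nu_t}P_{y,F}(x_j\ge w)$. Then $q_j^t\le Q_j^t$, and*

$$\int(Q_j^t-q_j^t)\le\omega_t,\qquad E_{\nu_t}\left[c(y,F)-c(y,G)\right]\le3N\kappa\,\omega_t.$$

**Lemma 10.** *For $t\le\sigma$,*

$$\langle z^t-z^*,\ell\rangle\le E_t\langle z^t-z^*,\hat\ell^t\rangle+N\kappa(\omega_t+\varepsilon).$$

*Moreover, every block $b$ of depth $h\ge1$ satisfies $E_t\,\hat\ell^t(w,b)^2\le2^{4-h}/(Q^t_{k(b)}(w)+\varepsilon)$.*

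**Lemma 11.** *We have*

$$E\sum_{t\le\sigma}\left[z^t_0-z^*_0+\langle z^t-z^*,\hat\ell^t\rangle\right]\le129\sqrt T+86N^3.$$

*Proof of Theorem 2.* By (12), the conditional regret of a season $t\le\sigma$ is $E_{\nu_t}c(y,F)-c(y^*,F)$. By (12) and Lemmas 9 and 10, this is at most

$$z_0^t-z_0^*+E_t\langle z^t-z^*,\hat\ell^t\rangle+4N\kappa\,\omega_t+N\kappa\varepsilon.$$

Since $\kappa\le2/(N^2\sqrt L)$, (13) shows that the last two terms contribute at most $32\sqrt T+8N^3$ in total. The initial phase costs at most $Nn$. Seasons after $\sigma$ cost at most $1$ in expectation, and rounding costs at most $1$. With Lemma 11,

$$\mathrm{Reg}(T)\le161\sqrt T+N\lceil N^4L^2\rceil+94N^3+2.$$

Here $L=\ln(8N^3T^2)$. If $T\le N^{20}$, then $N^5L^2=O(N^5\log^22N)$. Otherwise $N^5L^2=O(T^{1/4}\log^22T)=O(\sqrt T)$. ∎

## 6 Concluding Remarks

For monotonic fares, the minimax regret is $\Theta(\bar fC\sqrt T)$, uniformly in the number of classes. For arbitrary fares, the same holds once $T\ge N^{10}\log^42N$.

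We do not know whether the additive term in Theorem 2 can be removed, and we do not claim that the second algorithm runs in polynomial time. Our bounds also concern the worst case. They do not address the logarithmic regret that Huh and Rusmevichientong (2006) obtain under an additional curvature assumption.

## A Proof of Lemma 5

It suffices to consider one pooling step. It replaces values $a<b$ on adjacent intervals $I$ and $J$, with $I$ on the left, by their weighted average $c$. The integral is preserved because $|I|(c-a)=|J|(b-c)$.

Let $\phi'$ be the right derivative of $\phi$. By convexity, the step decreases $\int\phi(m-h)$ by at least

$$(c-a)\int_I\phi'(m-c)-(b-c)\int_J\phi'(m-c).$$

This is nonnegative, since $\phi'(m(w)-c)$ is nonincreasing in $w$. ∎

## B Proof of Lemma 8

Let $X_s=\sum_{t=s}^T\xi_t/t$ and $B_s=\sum_{t=s}^\infty T^{1/4}t^{-7/4}$. Unrolling the recursion gives

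$$W_T=B_{T+1}+\max_{1\le s\le T}\left(X_s+\frac1s-B_s\right).$$

Comparison with integrals gives $B_{T+1}\le\frac43T^{-1/2}$ and $B_s\ge\frac43T^{1/4}s^{-3/4}$. Since $T>64$, we also have $1/s\le\frac38T^{1/4}s^{-3/4}$. With $c=23/24$ and $c_s=cT^{1/4}s^{-3/4}$, it follows that

$$W_T\le\tfrac43T^{-1/2}+\max_s(X_s-c_s).$$

We use the inequality of Chow (1960). If $Y_1,\dots,Y_T$ is a nonnegative submartingale and $a_1\ge\dots\ge a_T>a_{T+1}=0$, then

$$P\left(\max_ka_kY_k\ge1\right)\le\sum_k(a_k-a_{k+1})EY_k.$$

Apply it to $(X_s^+)^4$, in the order $s=T,\dots,1$, with weights $(c_s+v)^{-4}$. Integrating over $v>0$, and reading $c_0^{-3}$ as $0$, gives

$$E\max_s(X_s-c_s)^+\le\frac13\sum_{s=1}^T\left(c_s^{-3}-c_{s-1}^{-3}\right)E(X_s^+)^4.$$

The variable $X_s$ is symmetric, with variance at most $2/(3s)$. Since $E\xi_t^4\le3(E\xi_t^2)^2$,

$$E(X_s^+)^4\le\tfrac32(\operatorname{Var}X_s)^2\le\frac{2}{3s^2}.$$

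Also $c_s^{-3}-c_{s-1}^{-3}\le\frac94c^{-3}T^{-3/4}s^{5/4}$. Hence

$$E\max_s(X_s-c_s)^+\le\tfrac12c^{-3}T^{-3/4}\sum_{s\le T}s^{-3/4}\le2c^{-3}T^{-1/2}.$$

Finally, $\frac43+2c^{-3}<4$. ∎

## C Proof of Lemma 9

Fix $y$ and a model $G'\in\mathcal C_t$. Consider a cost $A=\sum_ja_j(x_j,x_{j-1})$. Let $H_k(x)$ be the expected cost from classes $k,\dots,1$ under $(y,G')$, starting from $x_k=x$. Put

$$\phi_j(v)=a_j(x_j,x_j-v)+H_{j-1}(x_j-v).$$

Suppose each $\phi_j$ is $\lambda$-Lipschitz on $[0,o_j]$. Changing the model from $G'$ to $F$ one class at a time, in order of arrival, gives

$$E_{y,F}A-E_{y,G'}A=\sum_jE_{y,F}\int_0^{o_j}\phi_j'(v)\left(F_j(v)-G'_j(v)\right)dv.$$

Both models belong to $\mathcal C_t$, so

$$|E_{y,F}A-E_{y,G'}A|\le\lambda\,E_{y,F}\sum_j\int_0^{o_j}2\sqrt{L/n_j^t(v)}\,dv.\tag{14}$$

Since $F_t^-\le F$, the monotonicity of (1) gives $q_j^t\le Q_j^t$. Furthermore,

$$\int(Q_j^t-q_j^t)=E_{\nu_t}\left[E_{y,F_t^-}x_j-E_{y,F}x_j\right].$$

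Applying (14) with $A=x_j$ and $\lambda=1$, and averaging over $\nu_t$, proves the first bound.

For the second, let $(y,G)$ be admissible. Take $G'=G$ and $a_j=\int_0^{x_j}\ell_j+\Lambda_j$. Since $y$ is greedy for $G$, Lemma 4(ii) and (11) give

$$H_k(x)=\int_0^x(p_k-m_k^G)+E_{y,G}\left[\sum_{j\le k}\int_0^{x_j}(\ell_j-\ell_j^G)\;\middle|\;x_k=x\right].$$

The first term is $N\kappa$-Lipschitz. So is the second, because $|\ell_j-\ell_j^G|\le\kappa$ by (10) and each $x_j$ is 1-Lipschitz in $x$. By (8), $\Lambda_j$ is $N\kappa$-Lipschitz in the sale $v\in[0,o_j]$. Thus (14) applies with $\lambda=3N\kappa$. Averaging over $\nu_t$ completes the proof. ∎

## D Proof of Lemma 10

We omit $t$ from $q$, $Q$ and $\hat\ell$. By (9) and the independence of $D_j$ and $x_j$,

$$E_t\hat\ell(w,b)=\sum_{j\in J(b)}\ell_j(w)\frac{q_j(w)}{Q_j(w)+\varepsilon}\le\ell(w,b).$$

Hence $E_t\langle z^*,\hat\ell\rangle\le\langle z^*,\ell\rangle$.

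Let $\tilde q_j(w)=E_{\nu_t}P_{y,G}(x_j\ge w)$. Every $G$ in the mixture satisfies $G\ge F_t^-$, so $\tilde q_j\le Q_j$. For $j<N$, the partition property gives $\sum_{b:\,j\in J(b)}z^t(w,b)=\tilde q_j(w)$. By (10) and Lemma 9,

$$\langle z^t,\ell-E_t\hat\ell\rangle=\sum_{j<N}\int\tilde q_j\,\ell_j\,\frac{Q_j+\varepsilon-q_j}{Q_j+\varepsilon}\le N\kappa(\omega_t+\varepsilon).$$

This proves the first claim.

For the second, fix $w$ and $b$. Put $\Gamma=\sum_{j\in J(b)}g_j\le1$ and $Q=Q_{k(b)}$. Then $Q_j\ge Q$ for $j\in J(b)$. Write

$$\hat\ell(w,b)=\sum_{j\in J(b)}\frac{\mathbf 1[x_j\ge w]\,(e_j(w,D_j)-\ell_j)}{Q_j+\varepsilon}+\sum_{j\in J(b)}\frac{\mathbf 1[x_j\ge w]\,\ell_j}{Q_j+\varepsilon}.$$

The terms of the first sum are martingale differences in order of arrival. Also,

$$\operatorname{Var}e_j(w,D_j)\le E_F\gamma_j^{p_{j-1}}(w,D_j)\le g_j.$$

The first sum therefore has second moment at most $\Gamma/(Q+\varepsilon)$. By (10) and Minkowski's inequality, the second sum has $L^2$ norm at most $\Gamma/\sqrt{Q+\varepsilon}$. Thus $E_t\hat\ell(w,b)^2\le4\Gamma/(Q+\varepsilon)$, and (7) completes the proof. ∎

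## E Proof of Lemma 11

Fix $t\le\sigma$, a unit $w$ and a block $b$. Summing over blocks $b'$ of the same depth as $b$ gives

$$z^t(w,b)\le\sum_{b':\,k(b')\le k(b)}z^t(w,b')=\tilde q_{k(b)}(w)\le Q^t_{k(b)}(w).\tag{15}$$

**One step.** The Bregman divergence of $a\mapsto-2\sqrt a/\eta$ between $a'$ and $a$ is $(\sqrt{a'}-\sqrt a)^2/(\eta\sqrt a)$. If $\eta|l|\sqrt a\le1/2$, maximizing a quadratic in $\sqrt{a'}$ gives

$$(a-a')l-\frac{(\sqrt{a'}-\sqrt a)^2}{\eta\sqrt a}\le\frac{\eta a^{3/2}l^2}{1+\eta l\sqrt a}\le2\eta a^{3/2}l^2.\tag{16}$$

Take $a=z^t(w,b)+\varepsilon$, $l=\hat\ell^t(w,b)$ and $\eta=\eta_b$. We have $|l|\le N/(Q^t_{k(b)}+\varepsilon)$ and $\eta_b\le N/\sqrt T$. By (15), $\eta|l|\sqrt a\le N^2/\sqrt{T\varepsilon}=1/2$, as required.

First-order optimality of $z^t$ shows that $\Phi_t(z)-\Phi_t(z^t)$ is at least the Bregman divergence of $\Psi$, for every $z\in\mathcal K_t$. Thus (16) gives

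$$\Phi_t(z)+\langle z,\hat\ell^t\rangle\ge\Phi_t(z^t)+\langle z^t,\hat\ell^t\rangle-V_t,\tag{17}$$

where

$$V_t=\int\sum_b2\eta_b\left(z^t(w,b)+\varepsilon\right)^{3/2}\hat\ell^t(w,b)^2\,dw.$$

**Summation.** Suppose $\sigma\ge1$. Apply (17) with $z=z^{t+1}\in\mathcal K_{t+1}\subseteq\mathcal K_t$ for $t<\sigma$, and with $z=z^*$ for $t=\sigma$. Since $\Phi_{t+1}(z)=\Phi_t(z)+\langle z,\hat\ell^t\rangle+z_0$, the inequalities telescope to

$$\sum_{t\le\sigma}\left[z^t_0-z^*_0+\langle z^t-z^*,\hat\ell^t\rangle\right]\le\Psi(z^*)-\Psi(z^1)+\sum_{t\le\sigma}V_t.\tag{18}$$

**The two terms.** At depth $h$, the numbers $z^1(w,b)$ sum to one over at most $2^h$ blocks. Since $\sqrt{z^1+\varepsilon}-\sqrt{z^*+\varepsilon}\le\sqrt{z^1}$,

$$\Psi(z^*)-\Psi(z^1)\le\sum_{h\ge1}8\sqrt T\,2^{-3h/4}2^{h/2}\le43\sqrt T.$$

Nonnegative numbers $a_i$ that sum to one satisfy $\sum_ia_i/\sqrt{a_1+\dots+a_i}\le2$, with zero terms omitted. By (15), the blocks of any one depth therefore satisfy

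$$\sum_b\frac{(z^t(w,b)+\varepsilon)^{3/2}}{Q^t_{k(b)}+\varepsilon}\le\sum_b\frac{z^t(w,b)+\varepsilon}{\sqrt{Q^t_{k(b)}+\varepsilon}}\le2+N\sqrt\varepsilon.$$

Lemma 10 now gives

$$E_tV_t\le\frac8{\sqrt T}\sum_{h\ge1}2^{-h/4}\left(2+\frac{2N^3}{\sqrt T}\right)\le\frac{86}{\sqrt T}+\frac{86N^3}T.$$

Taking expectations in (18) proves the lemma. ∎

## F Proof of Theorem 3

Let $a=1/(8\sqrt T)$. Give $D_2$ the symmetric triangular density on $[1,2]$. In instance $\pm$, draw $D_1$ from that density with probability $\frac12\pm a$, and otherwise from the symmetric triangular density on $[0,\frac12]$.

Since $D_2\ge1$, we have $R'(y)=P(D_1>y)-\frac12$. This equals $\pm a$ on $[\frac12,1]$ and is positive throughout in instance $+$. With $\zeta_t=(y_1^t-\frac12)^+$, the regret of season $t$ is at least $a(\frac12-\zeta_t)$ in instance $+$, and at least $a\zeta_t$ in instance $-$.

The Kullback–Leibler divergence between the two uncensored demand histories is at most

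$$2aT\ln\frac{1+2a}{1-2a}\le\frac{32}3a^2T=\frac16.$$

By Pinsker's inequality, their total variation distance is below $1/3$. Since $\zeta_t\in[0,\frac12]$, the two expected regrets of each season sum to at least $a/3$. One of the instances therefore has $\mathrm{Reg}(T)\ge aT/6=\sqrt T/48$. ∎
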